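# A Nearly Tight Lower Bound for Relaxed Capacity Scaling of Submodular Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

The capacity scaling algorithm of Fleischer, Iwata, and McCormick finds a minimum cost submodular flow with $O(n^4\log U)$ exchange capacity computations. We show how far this count can be reduced within their method. We consider all algorithms that, like theirs, relax the problem by a complete graph of capacity $\delta$, halve $\delta$ in each phase, update prices as in the successive shortest path method, and explicitly maintain a base that is optimal for the current prices. For large odd $n$ and $U\ge n^{20}$, we construct an instance on which every such algorithm makes $\Omega(n^3\min\{\log U,n^2\}/\log^{14}n)$ oracle calls. This holds for every tie-breaking rule, with unlimited memory and computation, and even if one call performs a full submodular function minimization. We also give a deterministic algorithm in this class that makes $O(n^3\log(nU))$ calls. Hence, for $n^{20}\le U\le 2^{n^2}$, the bound can be improved within the class by a factor of $n$ and, up to logarithmic factors, by no more.

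## 1 Introduction

The submodular flow problem of Edmonds and Giles [2] asks for a cheapest flow whose boundary lies in a base polyhedron. Combinatorial algorithms for it spend most of their time computing exchange capacities, so they are compared by how many they compute. We write $n$ for the number of nodes and $h$ for the time of one such computation. The numbers $C$ and $U$ bound the costs and the capacities.

Cost scaling solves the problem in $O(n^4h\log C)$ time [11]. Capacity scaling, which goes back to Edmonds and Karp [3], took longer to adapt. Iwata [8] obtained $O(n^7h\log U)$ by adding the cut function of a complete graph before rounding. Iwata, McCormick, and Shigeno [10] scaled the capacity $\delta$ of this graph instead of the data. Fleischer, Iwata, and McCormick [4] then reached $O(n^4h\log U)$ with an algorithm called RCS-MCSF. It performs $O(n^2)$ augmentations per phase, and each path search makes $O(n^2)$ oracle calls.

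Consecutive searches see almost the same data, so one may hope to share their work. Iwata [9] obtained a saving of this kind in the related scaling algorithm for submodular function minimization. Moreover, the cutting plane method of Lee, Sidford, and Wong [12] solves submodular flow with $n^2$ function evaluations, up to logarithmic factors in $n$, $C$, and $U$. It is thus conceivable that a good implementation of RCS-MCSF needs only a few calls per augmentation.

In this paper we show that the right amortized number is $n$, up to logarithmic factors, when $n^{20}\le U\le 2^{n^2}$. Section 3 defines *relaxed scaling algorithms* by five properties of RCS-MCSF that do not depend on how paths are found. Section 4 constructs an instance on which the prices of any such algorithm pass through nearly $n^3\min\{\log U,n^2\}$ different level sets. Each of these sets costs an oracle call. Section 5 gives a relaxed scaling algorithm with $O(n)$ amortized calls per augmentation and running time $O((n^3h+n^4)\log(nU))$.

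The hard instances have $C=n^{O(1)}$. For $U=2^{n^2}$ they force nearly $n^5$ calls, whereas cost scaling solves them with $O(n^4\log n)$. We know of no earlier oracle lower bound for these capacity scaling algorithms. Our bound concerns a method and not the problem itself. In particular, it does not cover the strongly polynomial variant in [4, Section 6], which periodically discards the flow on the complete graph.

Our counters adapt the exponential networks of Zadeh [13] and the counting gadget of Disser and Skutella [1]. Scaling ordinarily defeats such networks. The new point is that the relaxation itself can supply their thresholds, so that the counters shrink with $\delta$ and can be reused at many scales. Our algorithm borrows the validity condition on labels from Fujishige and Zhang [7], and labels were combined with scaling in [9]. Here the labels move in both directions and follow an approximately balanced base, in the spirit of Fujishige [5].

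## 2 Preliminaries

We use the notation of [4]; see [6] for background. Logarithms are to base 2.

### 2.1 Base Polyhedra

Let $f$ be submodular on a distributive lattice $\mathcal D\subseteq 2^V$, with $f(\emptyset)=f(V)=0$. Its base polyhedron is
$$\mathrm B(f)=\{y\in\mathbf R^V \mid y(V)=0,\ y(X)\le f(X)\text{ for all }X\in\mathcal D\}.$$
For a base $y$, the exchange capacity $\sigma(y,v,w)$ is the minimum of $f(X)-y(X)$ over all $X\in\mathcal D$ with $v\in X$ and $w\notin X$. If it is positive, $(w,v)$ is an *exchange arc*. An exchange on this arc raises $y(v)$ and lowers $y(w)$ by the same amount, at most $\sigma(y,v,w)$.

The *level sets* of a price vector $p$ are the sets $\{v\mid p(v)\ge t\}$. The bases maximizing $\sum_v p(v)y(v)$ form a base polyhedron $\mathrm B(f_p)$, and $f_p$ is integral if $f$ is.

**Lemma 2.1 ([4, Theorems 2.1, 2.2 and Lemma 2.3])** *For a base $y$ the following are equivalent: $y\in\mathrm B(f_p)$; $y(L)=f(L)$ for every level set $L$; $p(w)\ge p(v)$ for every exchange arc $(w,v)$.* ■

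**Lemma 2.2 ([4, Lemma 2.5])** *Suppose an exchange on $(w,v)$ creates a new exchange arc $(s,t)$. Then, beforehand, $(s,v)$ was an exchange arc or $s=v$, and $(w,t)$ was an exchange arc or $w=t$.* ■

Put $b(X)=|X|\cdot|V-X|$. If neither of $X,Y$ contains the other, then
$$b(X)+b(Y)-b(X\cup Y)-b(X\cap Y)=2|X-Y|\cdot|Y-X|\ge2. \tag{1}$$

### 2.2 Submodular Flows

Let $G=(V,A)$ have $m$ arcs, none of them parallel, with bounds $l\le u$ and costs $c$. A *flow* satisfies $l\le\varphi\le u$, and $\partial\varphi(X)$ is its net outflow from $X$. The problem is to minimize $c^\top\varphi$ subject to $\partial\varphi\in\mathrm B(f)$.

The function $f$ and the finite bounds are integral. As in [4], $U$ is the largest of the absolute values of the finite bounds and the increments $f(X_v)-f(X_v-v)$, where $X_v$ is the smallest member of $\mathcal D$ containing $v$. We keep the standing assumptions of [4]: each $X_v-v$ belongs to $\mathcal D$, the dual is feasible, and the residual arcs of infinite capacity form a strongly connected graph.

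The reduced cost of $a=(w,v)$ is $c_p(a)=c(a)+p(w)-p(v)$. Let $l_p(a)=u_p(a)=l(a)$ if $c_p(a)>0$, and $l_p(a)=u_p(a)=u(a)$ if $c_p(a)<0$. Otherwise keep the original bounds. A flow between $l_p$ and $u_p$ is *complementary* to $p$. Write $\Delta^+X$ and $\Delta^-X$ for the arcs leaving and entering $X$.

**Theorem 2.3 ([4, Theorems 3.1, 3.2 and Section 6], using [7])** *If $l_p(\Delta^+X)-u_p(\Delta^-X)\le f_p(X)$ for all $X\in\mathcal D$, then $p$ is optimal, and an optimal flow can be found in $O(n^3h)$ time.* ■

## 3 Relaxed Scaling Algorithms

A *state* consists of a parameter $\delta$, a flow $\varphi$, a base $y\in\mathrm B(f)$, a base $z\in\mathrm B(\delta b)$, and prices $p$. Its *discrepancy* is $e=y+z-\partial\varphi$. Put $S^+=\{v\mid e(v)\ge\delta\}$ and $S^-=\{v\mid e(v)\le-\delta\}$.

A *run* is a sequence of states, and a *phase* consists of the states with a given $\delta$. Two nodes are *separated* if one has had a strictly higher price than the other in every state so far. Let $T(v)$ be the set of nodes not separated from $v$, including $v$.

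A *relaxed scaling algorithm* explicitly computes, on every instance, a run with the following properties.

**(R1)** In the first state each arc carries zero or one of its bounds, and $\delta\ge\|y-\partial\varphi\|_1/2n^2$. The values of $\delta$ are consecutive decreasing powers of two, and the last is at most 1.

**(R2)** We have $y\in\mathrm B(f_p)$, and every residual arc of $\varphi$ with capacity at least $\delta$ has nonnegative reduced cost.

**(R3)** For every node $v$,
$$\Big|z(v)-\delta\sum_{w\notin T(v)}\operatorname{sign}(p(v)-p(w))\Big|\le\delta|T(v)|.$$

**(R4)** Each phase ends with $\|e\|_1\le2n\delta$. After the first phase, $\|e\|_\infty\le9n\delta$ in every state.

**(R5)** No arc flow differs by more than $2\delta$ from its value in the preceding state. Within a phase, $S^+$ and $S^-$ gain no nodes, and two nodes that stay in the same one of these sets keep their price difference.

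Property (R3) holds whenever the complete graph is saturated between separated nodes. The step limit in (R5) does not exclude larger augmentations or blocking flows at fixed prices, since intermediate states can be inserted by interpolation.

RCS-MCSF stores $z$ as $-\partial\psi$, where $\psi$ is a flow on the complete graph with capacities $\delta$. As printed, it starts from $\psi=0$, which satisfies its invariant [4, (3)] only if the initial prices are constant. We make the evident correction of starting with $\psi(w,v)=\delta$ whenever $p(w)<p(v)$. We also take its initial flow as in (R1).

**Lemma 3.1** *The scaling loop of RCS-MCSF satisfies (R1)–(R5) under every tie-breaking rule. This remains true with any other shortest path subroutine that preserves its invariants and $y-\partial\psi$, and alters $\psi$ only between nodes of equal price.*

*Proof.* Record a state after the adjustments that open a phase, and after each augmentation with its price update. Then (R1) is the schedule of the algorithm, and (R2) is among its invariants.

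A relaxation arc on the augmenting path joins nodes of equal price after the update. So the flow between separated nodes changes only when it is cut down to the new $\delta$. It therefore always equals $\delta$, which gives (R3).

A phase ends when $S^+$ or $S^-$ is empty, and then $e(V)=0$ gives $\|e\|_1\le2n\delta$. In terms of the next $\delta$, a node inherits discrepancy at most $4n\delta$. Cutting down $\psi$ adds at most $n\delta$. Saturating arcs of residual capacity below $2\delta$ adds at most $4n\delta$. Augmentations only move entries of $e$ towards zero, so (R4) holds.

Finally, a price update adds zero on $S^+$ and the length of the shortest path on $S^-$. This gives (R5). ■

For the lower bound we allow a strong oracle. A call specifies a vector $x$ and a family of sets. It returns the minimum of $f(X)-x(X)$ over the family, together with the first minimizer in some fixed order. Evaluations, exchange capacities, and submodular function minimization are special cases. The algorithm has no other access to the values of $f$.

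**Lemma 3.2** *Let $\mathcal D=2^V$, $f=b$, and $U\ge n$. If the prices of a relaxed scaling algorithm have $N$ distinct nonempty proper level sets during its run, then it makes at least $N$ calls.*

*Proof.* Suppose that one of these level sets $L$ is never returned as a minimizer. Raise $f(L)$ by one. The new function is submodular by (1), and every call receives the same answer as before. The algorithm therefore computes the same states. When $L$ is a level set we have $y(L)=b(L)$, so by Lemma 2.1 it violates (R2) on the new instance. ■

## 4 A Lower Bound

### 4.1 Construction Overview

If the prices are in a fixed strict order, the relaxation supplies about $\delta(n+1-2i)$ units at the node with the $i$th highest price. By tying suitable nodes together, we can thus create *bodies* whose supplies are prescribed multiples of $\delta$.

From these bodies we build nearly $n$ small counters, each with nearly $n$ positions. They are connected in series, so the same flow advances all of them. A large counter sweeps this flow back and forth nearly $n$ times in one phase. A few *marker* nodes record the number of the sweep and of the phase, which keeps the level sets from repeating.

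Let $n$ be odd and sufficiently large, and let $U\ge n^{20}$ be an integer. Put
$$\kappa=\lceil\log n\rceil,\quad q=\lfloor n/\kappa^2\rfloor,\quad \omega_0=2\kappa^4,\quad \omega_1=2n\kappa^2,\quad \mu=2\lceil n^2/\kappa^3\rceil .$$
Let $k$ be the largest integer with $2^k\omega_0\le n/100$. Then $2^k=\Theta(n/\kappa^4)$ and $2^k\omega_1\le n^2/100\kappa^2$. The *hard phases* are those with parameters
$$\delta_j=2^{4\kappa j},\qquad 1\le j\le J:=\min\{\lfloor(\log U)/4\kappa\rfloor-2,\ \lfloor n^2/\kappa^4\rfloor\}.$$
Note that $\delta_1\ge n^4$, $\delta_{j+1}\ge n^4\delta_j$, and $\delta_J\le U/n^8$.

We first describe a network on bodies, with parallel arcs allowed. Each body $B$ has an even *weight* $\beta(B)$. An *open* arc has bounds $[0,\infty)$. A *free* arc has bounds $(-\infty,\infty)$ and cost zero. The *diameter* of a subnetwork is the largest distance between its bodies, using open arcs forwards and free arcs in either direction. Prices that admit a complementary flow differ on a subnetwork by at most its diameter.

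For a flow $\xi$ measured in units of $\delta$, the *error* of a set $Y$ of bodies is $\nu(Y)=\partial\xi(Y)-\beta(Y)$.

### 4.2 Counters

A *load* is a network of diameter at most $\Gamma$ with two terminals $u_k,v_k$, whose other bodies have total weight zero. We build a *counter with unit $\omega$* around it as follows. For $i=k-1,\dots,0$, add bodies $u_i,v_i$ and four open arcs
$$(u_i,u_{i+1}),\quad(v_i,u_{i+1}),\quad(v_{i+1},u_i),\quad(v_{i+1},v_i),$$
each of cost $M_i=2\cdot5^{k-i-1}\Gamma$. Set $\beta(v_i)=-\beta(u_i)=2^{k-i}\omega$ for $1\le i\le k$. The bodies $u_0,v_0$ have weight zero, and outside arcs attach only to them.

Let $Y_i$ consist of the load and all $u_{i'},v_{i'}$ with $i'\ge i$. It has weight zero and, by induction, diameter at most $5^{k-i}\Gamma$. Define
$$\lambda_i=\xi(u_i,u_{i+1})-\xi(v_{i+1},u_i)\qquad(i<k),$$
and let $\lambda_k$ be the net flow leaving $u_k$ on arcs of the load. We call $\lambda_0$ the *input* and $\lambda_k$ the *output*. For prices $\pi$, the *center* is $\bar\pi=(\pi(u_k)+\pi(v_k))/2$.

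A *position* is an odd integer $\alpha$ with $|\alpha|<2^k$. Put $\alpha_0=\alpha$ and $\alpha_{i+1}=|\alpha_i|-2^{k-i-1}$. Then $\alpha_i$ is odd for $i<k$, and $\alpha_k=0$. The signs $s_i=\operatorname{sign}\alpha_i$, for $i<k$, form the *code* of $\alpha$. Running the recursion backwards recovers $\alpha$ from its code.

**Lemma 4.1** *Let $\xi$ be complementary to $\pi$. Suppose $|\nu(Y_i)|\le\eta$ and $|\nu(\{u_i\})|\le\eta$ for $1\le i\le k$, where $4k\eta<\omega$. If the input is $\alpha\omega+t$ for a position $\alpha$ and $|t|\le\omega/2$, then*
$$s_i\,(\pi(v_i)-\bar\pi)\ge 3\Gamma/2\quad(i<k),\qquad |\lambda_k-s_0\cdots s_{k-1}t|\le2k\eta .$$

*Proof.* Consider an index $i<k$ with $|\lambda_i|>\eta$. Let $I$ be the total flow on the two arcs entering $Y_{i+1}$, and $I'$ the total on the two arcs leaving it. We have $|I-I'|\le\eta$ and $-I'\le\lambda_i\le I$, so both are positive. Complementarity gives
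$$\pi(u_{i+1})=\min\{\pi(u_i),\pi(v_i)\}+M_i,\qquad \pi(v_{i+1})=\max\{\pi(u_i),\pi(v_i)\}-M_i .$$
Thus the pairs with indices $i$ and $i+1$ have the same mean price, and
$$|\pi(v_i)-\pi(u_i)|\ge2M_i-5^{k-i-1}\Gamma\ge3\Gamma.$$

All of $I$ leaves the lower priced of $u_i,v_i$, and all of $I'$ enters the higher priced. So either $v_i$ is higher and $\lambda_i=I$, or $v_i$ is lower and $\lambda_i=-I'$. The balance at $u_{i+1}$ now shows that $\lambda_{i+1}$ is within $2\eta$ of $|\lambda_i|-2^{k-i-1}\omega$.

It follows by induction that $\lambda_i$ is within $2i\eta$ of $\alpha_i\omega+s_0\cdots s_{i-1}t$. Indeed, for $i<k$ this estimate implies $s_i\lambda_i\ge\omega/2-2i\eta>\eta$, so the argument above applies at index $i$. Both assertions follow. ■

### 4.3 The Instance

The network on bodies has four parts.

**The chain.** Take $q$ *small counters* with unit $\omega_0$ and $\Gamma=1$. The load of each consists of two opposite open arcs of cost 1 between its terminals. Join $v_0$ of each counter to $u_0$ of the next by a free arc. Join a new body $u_k^*$ to the first $u_0$, and the last $v_0$ to a new body $v_k^*$, also by free arcs. The chain has diameter at most $q5^k$. Put $H=4q^25^k$.

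**The switches.** For $i=1,\dots,2\kappa$, take bodies $a_i,r_i,o_i$ of weights $2\mu,-\mu,-\mu$, with the following arcs:

- a free arc $(u_k^*,o_i)$;
- open arcs $(r_i,o_i)$ and $(o_i,r_i)$ of cost $2H$;
- for $j=1,\dots,J$, an arc of cost $3Hj$ and bounds $[0,4\mu\delta_j]$, which goes from $a_i$ to $r_i$ if the $i$th binary digit of $j$ is 1, and from $a_i$ to $o_i$ otherwise;
- open arcs $(a_i,o_i)$ of cost $3H(J+1)$ and $(o_i,a_i)$ of cost zero.

**The large counter.** The chain and the switches form a load with terminals $u_k^*,v_k^*$ and diameter at most $\Gamma^*=10HJ$. Build a counter with unit $\omega_1$ around it, and call its bodies $u_i^*,v_i^*$. We call everything constructed so far the *machine*. It has weight zero and diameter at most $M=5^k\Gamma^*$.

**The bridge.** Add bodies $s,t$ of weights $W,-W$, where $W=n^2/4-o(n^2)$ is fixed below. Put $Q=\lfloor W/20\rfloor$. The points
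$$(2i-1)Q\delta_j\qquad(1\le i\le20,\ 1\le j\le J)$$
cut $[0,\infty)$ into segments, numbered $r=1,\dots,20J+1$ from the left. For odd $r$ add arcs $(s,u_0^*)$ and $(v_0^*,t)$. For even $r$ add arcs $(s,v_0^*)$ and $(u_0^*,t)$. Both arcs have cost $3Mr$, lower bound zero, and capacity equal to the length of segment $r$. Finally add an open arc $(t,s)$ of cost zero. The whole network has diameter $n^{O(1)}$.

We now replace bodies by sets of nodes. Give the $n$ nodes the distinct *values* $\zeta(v)\in\{-(n-1),-(n-3),\dots,n-1\}$, all of which are even. Each node also receives an *offset* $\theta(v)$. There are three kinds of nodes.

- Each body $v_i$ with $i<k$ in the $g$th small counter contains one *indicator*, of offset $2gq5^k$.
- Each body $v_i^*$ with $i<k$, and each body $r_i$, contains one *marker*, of offset zero.
- All other nodes are *ballast*. They have offset $Z\zeta(v)$, where the integer $Z=n^{O(1)}$ exceeds $H$ plus the diameter of the network.

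The $O(n/\kappa)$ indicators and markers take an interval of values containing zero, in order of their offsets.

We distribute the ballast so that $\zeta(B)=\beta(B)$ for every body. Each body of a small counter receives one pair of ballast nodes, and every other body of the machine receives $q$ pairs. This uses $O(n/\kappa)$ nodes. For any even $x$ with $|x|\le n/10$, there are $\Omega(n)$ disjoint ballast pairs whose values sum to $x$. So the pairs can be chosen greedily with any such sums. This suffices, because the weights are at most $n/100$ in absolute value in the small counters and at most $n^2/100\kappa^2$ elsewhere in the machine.

The remaining nodes of positive value form $s$, and those of negative value form $t$. This defines $W=\zeta(s)=-\zeta(t)=n^2/4-o(n^2)$.

To obtain $G$, join the nodes of each body by a path of free arcs. Realize each arc between bodies by an arc between their nodes. The bodies of the switches and the bridge are large enough to avoid parallel arcs. Inside $s$, add one arc of cost zero with $l=u=U$, opposite to a free arc. Then add $\theta(v)-\theta(w)$ to the cost of every arc $(w,v)$. Let $f=b$ on $2^V$.

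The prices $\theta$ are dual feasible, and the residual arcs of infinite capacity are strongly connected. Hence the instance has an optimal flow. Its costs are $n^{O(1)}$, and all finite bounds other than $U$ are at most $n^2\delta_J\le U/n^6$.

### 4.4 Counting Level Sets

Fix any run satisfying (R1)–(R5). In the first state, $|y-\partial\varphi|\ge U/2$ at the tail of the arc with $l=u=U$. So the first parameter is at least $U/4n^2\ge2\delta_J$. Thus every hard phase occurs, and none is the first phase.

By (R2), free arcs have reduced cost zero. So in every state $p(v)=\pi(B)+\theta(v)$ for $v\in B$, for some prices $\pi$ on bodies. The reduced costs under $p$ are those of the network on bodies under $\pi$.

Move each arc of nonzero reduced cost to the bound that complementarity requires. By (R2) this changes each arc flow by less than $\delta$. Let $\xi$ be the resulting flow between bodies, in units of $\delta$. It is complementary to $\pi$. By (R5), within a phase it changes by at most 4 per arc from one state to the next.

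The diameter bounds force the price order of two nodes to agree strictly with the order of their values in two cases: one of them is ballast, or they are indicators of different counters. Let $\rho(v)$ count $v$ and the nodes whose order relative to $v$ is not forced in this way. Then $\rho(v)$ is 1 for ballast, $O(\kappa)$ for indicators, and $O(n/\kappa)$ for markers.

Since $\zeta(v)=\sum_w\operatorname{sign}(\zeta(v)-\zeta(w))$, property (R3) gives $|z(v)/\delta-\zeta(v)|\le2\rho(v)$. Also $|y(v)|\le n$. So when $\delta\ge n$,
$$|(y(v)+z(v))/\delta-\zeta(v)|\le3\rho(v). \tag{2}$$
Consequently every set $Y$ of bodies satisfies
$$|\nu(Y)|\le\sum_{v\in Y}\big(3\rho(v)+|e(v)|/\delta\big)+|\Delta^+Y|+|\Delta^-Y|, \tag{3}$$
where the sum is over the nodes of these bodies.

Call a state *clean* if $|e(v)|<\delta$ for every node of the machine. Halving $\delta$ creates discrepancies large enough to upset the counters. The next lemma shows that no algorithm can postpone removing them.

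**Lemma 4.2** *Every hard phase contains a sequence of consecutive clean states during which the input of the large counter crosses the whole interval $[-2^k\omega_1,2^k\omega_1]$.*

*Proof.* Let $\Lambda$ and $\Lambda'$ be the total flows $\xi$ from $s$ into the machine and from the machine into $t$. The machine has $o(n)$ nodes and the bridge has $o(n^2)$ arcs. By (R4) and (3), the errors of the machine and of $\{u_0^*\}$ are $o(n^2)$ throughout the phase. In particular $\Lambda'=\Lambda+o(n^2)$.

Prices of bodies in the machine differ by at most $M$. So the reduced costs of the arcs from $s$ to the machine increase strictly with $r$, and these arcs are filled in order. The same holds for the arcs into $t$. If $\Lambda$ and $\Lambda'$ are positive, then $\pi(t)-\pi(s)\ge5M$, and $(t,s)$ carries no flow.

Apply (2) and (R4) to $s$ at the end of the preceding phase. With (R5), this shows that the present phase begins with $\Lambda\ge2W-o(n^2)>39Q$. In the same way it ends with $\Lambda<21Q$. Each step changes $\Lambda$ by $o(n^2)$. So there are four states, in this order, in which $\Lambda$ and $\Lambda'$ equal
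$$38Q,\qquad36Q,\qquad33Q,\qquad31Q$$
up to $o(n^2)$.

In the first of these states both arcs of some segment $r$ are partly filled. In the second, both arcs of segment $r-1$ are. Partly filled arcs have reduced cost zero. So for each body $B$ of the machine, $\pi(B)-\pi(s)$ and $\pi(t)-\pi(B)$ are within $M$ of $3Mr$ in the first state, and within $M$ of $3M(r-1)$ in the second. Both differences have therefore changed.

In the second state, (2) gives $e(s)/\delta=-16Q+o(n^2)$ and $e(t)/\delta=16Q+o(n^2)$. So $s$ still contains a node of $S^-$, and $t$ a node of $S^+$. By (R5), a node of the machine still in $S^-$ or $S^+$ would have kept its price difference with one of these two nodes. Hence the second state is clean, and so are all later states of the phase.

Finally, the balance at $u_0^*$ determines the input up to $o(n^2)$. It is the length of the odd segments within $[0,\Lambda\delta]$ minus that of the even segments, divided by $\delta$. The cut points from smaller scales all lie below $\delta$. So at $\Lambda=Q,3Q,5Q,\dots,39Q$ this difference alternates between $Q$ and $-Q$, up to $O(1)$. The inputs in the third and fourth states thus have opposite signs and absolute value $Q-o(n^2)>2^k\omega_1$. ■

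**Lemma 4.3** *In a clean state with $\delta=\delta_j$, the price $\pi(r_i)$ equals $\pi(u_k^*)-2H$ if the $i$th binary digit of $j$ is 1, and $\pi(u_k^*)+2H$ otherwise.*

*Proof.* By (3), the errors of $a_i$ and $r_i$ are $O(n+J)=o(\mu)$. So some arc leaving $a_i$ carries flow. As $|\pi(r_i)-\pi(o_i)|\le2H$, this implies $\pi(o_i)\ge\pi(a_i)+H$, and $(o_i,a_i)$ carries no flow.

The arcs leaving $a_i$ therefore carry $2\mu+o(\mu)$ in total. Their costs are $3H$ apart, so they are filled in order of cost. In units of $\delta$, those before the $j$th have total capacity below 1, and the $j$th has capacity $4\mu$. Thus the $j$th carries all but $o(\mu)$ of the flow.

If this arc enters $r_i$, then $r_i$ must send flow on $(r_i,o_i)$. Otherwise $r_i$ must receive flow on $(o_i,r_i)$. The arc used has reduced cost zero, and $\pi(o_i)=\pi(u_k^*)$. ■

We can now prove the main result.

**Theorem 4.4** *For all sufficiently large odd $n$ and all integers $U\ge n^{20}$, there is an instance with $n$ nodes, capacity bound $U$, and $C=n^{O(1)}$ on which every relaxed scaling algorithm makes*
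$$\Omega\big(n^3\min\{\log U,n^2\}/\log^{14}n\big)$$
*oracle calls.*

*Proof.* In a clean state, (3) verifies the error hypothesis of Lemma 4.1 with $\eta=O(\kappa^2)$ for each small counter, and with $\eta=O(n)$ for the large one. In both cases $4k\eta$ is less than the unit.

Moreover, the input of the $g$th small counter is within $O(n)$ of the output of the large counter. To see this, apply (3) to the set consisting of the switches, the first $g-1$ small counters, and the body $u_0$ of the $g$th. This set has weight zero and $O(\kappa)$ boundary arcs, and its net outflow is the difference in question.

Fix a hard phase $j$ and a position $\alpha$. Inputs change by at most 8 per step. By Lemma 4.2 there are consecutive clean states in which the large input stays in $[\alpha\omega_1-\omega_1/2,\ \alpha\omega_1+\omega_1/2]$ and travels from within 8 of one end to within 8 of the other.

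By Lemma 4.1, throughout these states the markers of the large counter lie at least $3\Gamma^*/2$ above or below its center, according to the code of $\alpha$. Meanwhile its output crosses $[-\omega_1/3,\omega_1/3]$. So the input of every small counter crosses $[-n,n]$.

Fix also a small counter $g$ and a position $\alpha'$ whose code contains both signs. In one of these states the input of counter $g$ is within 8 of $\alpha'\omega_0$. Let $\bar\pi$ be the center of counter $g$ in that state, and consider the level set
$$L=\{v\mid p(v)\ge\bar\pi+2gq5^k\}.$$
Its threshold is within $H$ of $\pi(u_k^*)$, and so within $\Gamma^*$ of the center of the large counter. We can read all four choices from $L$.

- By Lemma 4.3, the switch markers in $L$ determine $j$.
- The markers of the large counter in $L$ determine $\alpha$.
- The set $L$ contains all indicators of counters after $g$ and none of counters before $g$. By Lemma 4.1, it contains exactly those indicators of counter $g$ whose sign in the code of $\alpha'$ is positive. Since both signs occur, this determines $g$ and $\alpha'$.

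Hence the run has at least $J\cdot2^k\cdot q\cdot(2^k-2)=\Omega(Jn^3/\kappa^{10})$ distinct nonempty proper level sets. As $J=\Omega(\min\{\log U,n^2\}/\kappa^4)$, Lemma 3.2 completes the proof. ■

## 5 A Matching Algorithm

### 5.1 Algorithm Overview

We keep the sum $y+z$ split so that no exchange arc of $y$ leads to a node with a much larger value of $z$. Then every nearly tight set of $z$ is exactly tight for $y$. The path search can therefore work with $z$ alone and needs no oracle calls. Calls are made only to restore the split after an augmentation.

The algorithm augments by $\varepsilon=\delta/8$. Call $X$ *critical* if $\delta b(X)-z(X)<\varepsilon$. Let $X$ be critical, $v\in X$, and $w\notin X$. The constraints for $X-v$ and $X+w$ give
$$z(v)>\delta(n-2|X|+1)-\varepsilon,\qquad z(w)<\delta(n-2|X|-1)+\varepsilon,$$
and so
$$z(v)-z(w)>14\varepsilon. \tag{4}$$
Thus the critical sets form a chain. They divide $V$ into *blocks*, which we order by their values of $z$. A *relaxation arc* is now a pair $(w,v)$ such that the block of $v$ is not above that of $w$. It has cost zero. All relaxation arcs have nonnegative reduced cost if and only if all level sets of $p$ are critical.

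Each node also has an integer *height* $\tau(v)$ and a *remainder* $r(v)=z(v)/\varepsilon-4\tau(v)$. Between augmentations we maintain four invariants.

**(I1)** Residual arcs of capacity at least $\varepsilon$ have nonnegative reduced cost.

**(I2)** We have $z\in\mathrm B(\delta b)$, and all level sets of $p$ are critical.

**(I3)** Every exchange arc $(w,v)$ of $y$ satisfies $\tau(v)\le\tau(w)+1$.

**(I4)** Every node satisfies $|r(v)|<4$.

By (I3) and (I4), an exchange arc $(w,v)$ has $z(v)-z(w)<12\varepsilon$. By (I2) and (4), it then has $p(w)\ge p(v)$. So the invariants imply $y\in\mathrm B(f_p)$.

The algorithm appears in Figure 1. Its initial state satisfies the invariants, with all level sets tight for $z$ and all remainders zero. Halving $\delta$ and $z$ together preserves (I2)–(I4), and the saturation step restores (I1).

```
BalancedScaling

  choose p, a complementary flow φ as in (R1), and y ∈ B(f_p) as in [4]
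  δ := least power of two ≥ max{1, ‖y − ∂φ‖₁ / 2n²}
  z(v) := δ Σ_w sign(p(v) − p(w)) and τ(v) := 2z(v)/δ for all v
  repeat
      ε := δ/8
      saturate all residual arcs of capacity ≥ ε and negative reduced cost
      while {e ≥ ε} and {e ≤ −ε} are both nonempty
          compute c_p-distances d from {e ≥ ε}, using relaxation arcs
              and residual arcs of capacity ≥ ε
          P := shortest path from {e ≥ ε} to {e ≤ −ε} with fewest arcs
          p(v) := p(v) + min{d(v), length of P} for all v
          send ε along each residual arc of P
          for each relaxation arc (w,v) of P:
              z(w) := z(w) − ε,  z(v) := z(v) + ε
          Balance
      if δ < 1/(2n²) then return an optimal flow by Theorem 2.3
      δ := δ/2,  z := z/2
```

Figure 1: The scaling algorithm.

The subroutine Balance repeats the following *discharges*, in any order, until (I4) holds. Each exchange in $y$ is accompanied by the opposite change in $z$, so $y+z$ stays fixed.

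- *Positive discharge.* Among the nodes with $r(v)\ge4$, take one of least height. Visit once each node $w$ of height $\tau(v)-1$. Exchange on $(w,v)$ as much as possible, subject to a total of $\varepsilon$ for the whole discharge. If the total falls short of $\varepsilon$, increase $\tau(v)$ by one.
- *Negative discharge.* Among the nodes with $r(v)\le-4$, take one of greatest height. Proceed in the same way with the arcs $(v,w)$ to nodes of height $\tau(v)+1$. If the total falls short of $\varepsilon$, decrease $\tau(v)$ by one.

### 5.2 Maintaining the Invariants

**Lemma 5.1** *The intervals of blocks spanned by the relaxation arcs of $P$ are pairwise disjoint. The price update and the augmentation preserve (I1)–(I3).*

*Proof.* The update leaves every arc of the search with nonnegative reduced cost, and every arc of $P$ with reduced cost zero. So the new level sets are critical, and each relaxation arc of $P$ joins nodes of equal price. The augmentation therefore preserves (I1) and the value $z(L)$ of each level set $L$. It does not affect (I3).

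Let $(w,v)$ precede $(w',v')$ among the relaxation arcs of $P$. If their prices differ, a level set separates their intervals. If their prices agree, then $(w,v')$ is not a relaxation arc, since it would give an equally short path with fewer arcs. So the block of $v'$ is strictly above that of $w$, and again the intervals are disjoint.

Let $z'$ be the new vector. Each entry changes by at most $\varepsilon$, so by (4) the blocks keep their order. To prove $z'\in\mathrm B(\delta b)$, it suffices to check the sets $X$ that consist of the largest entries of $z'$. Such a set is a union of top blocks and part of one further block.

A relaxation arc entering $X$ has both ends in that further block, and $P$ has at most one such arc. If it has one, then $X$ splits a block and is not critical, so $z'(X)\le z(X)+\varepsilon\le\delta b(X)$. Otherwise $z'(X)\le z(X)$. ■

**Lemma 5.2** *Throughout Balance, (I1)–(I3) hold and $|r(v)|<5$ for all $v$. Each exchange transfers $z$ from a larger entry to a smaller one, and their difference stays strictly between $2\varepsilon$ and $14\varepsilon$.*

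*Proof.* After an augmentation we have $|r|<5$. Consider a positive discharge of $v$; the negative case is symmetric.

By the choice of $v$, each visited node $w$ starts with $r(w)<4$. At most $\varepsilon$ is transferred, so during the exchanges $3\le r(v)<5$ and $|r(w)|<5$. Hence
$$(z(v)-z(w))/\varepsilon=4+r(v)-r(w)\in(2,14).$$
If the height changes, then $r(v)$ moves from $(3,5)$ to $(-1,1)$.

Each transfer replaces $z$ by a convex combination of $z$ and a copy with two entries swapped. So $z$ stays in $\mathrm B(\delta b)$. By (4), no transfer crosses a critical set. This proves (I2), and (I1) is unaffected.

If an exchange on $(w,v)$ creates an arc $(s,t)$, then Lemma 2.2 gives
$$\tau(t)\le\tau(w)+1=\tau(v)\le\tau(s)+1.$$
The same lemma shows that an exchange into $v$ creates no new arc into $v$. So when the total falls short, no exchange arc enters $v$ from height $\tau(v)-1$. Raising $\tau(v)$ then preserves (I3). ■

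### 5.3 Counting Oracle Calls

**Lemma 5.3** *Over the first $N$ augmentations, Balance performs $O(n^3+nN)$ discharges and oracle calls.*

*Proof.* Write $x=z/\varepsilon$. Let $g$ be the even convex function with $g(0)=0$ and $g'(t)=\max\{-33,\min\{t,33\}\}$. Define $\Psi=4\Psi_1+\Psi_2$, where
$$\Psi_1=\sum_{\{u,v\}}g(x(v)-x(u)),\qquad \Psi_2=\sum_{v\in V}\sum_{u\in V}\Big(|r(v)|-\big(|x(v)-x(u)|-14\big)^+\Big)^+ .$$
This potential is nonnegative. It is initially $O(n^3)$, and it does not change between phases.

We regard each change of $x$ as a continuous motion. The derivative of $\Psi_1$ with respect to $x(v)$ is $F(x(v))$, where
$$F(t)=\sum_u g'(t-x(u))$$
is nondecreasing with values in $[-33n,33n]$. A term of $\Psi_2$ vanishes when $|x(v)-x(u)|\ge19$. So moving $x(v)$ at unit speed changes $\Psi_2$ at a rate of at most three times the number of entries within 19 of $x(v)$.

*An augmentation raises $\Psi$ by $O(n)$.* By Lemma 5.1, the intervals between $x(w)$ and $x(v)$ for the relaxation arcs $(w,v)$ of $P$ remain disjoint during the motion. As $F$ is monotone, $\Psi_1$ grows by at most $66n$. Different blocks stay more than 12 apart, and each has at most two moving entries. So every entry is within 19 of at most eight moving entries, and $\Psi_2$ grows by at most $24n$.

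*A discharge with $K$ nodes to visit lowers $\Psi$ by at least $2(K+1)$.* By symmetry, consider a positive discharge of $v$. During a transfer from $v$ to $w$, let $R$ be the number of entries within 19 of $x(v)$ or $x(w)$. The node $v$ and the $K$ nodes to visit are all within 14 of $x(v)$, so $R\ge K+1$.

By Lemma 5.2, these $R$ entries are within 33 of both $x(v)$ and $x(w)$, and $x(v)-x(w)>2$. Hence $F(x(v))-F(x(w))\ge2R$. The potential thus changes at a rate of at most $-8R+6R=-2R$. This proves the claim if the full amount $\varepsilon$ is transferred.

Otherwise the height changes, and $|r(v)|$ drops by at least 2. At least $K+1$ terms of $\Psi_2$ then drop by at least 2, and no term grows. The claim follows in this case too.

A discharge makes at most $K$ calls, so the two claims prove the lemma. ■

**Theorem 5.4** *BalancedScaling is a relaxed scaling algorithm. For integral $l,u,f$, it finds a minimum cost submodular flow with $O(n^3\log(nU))$ oracle calls, in $O((n^3h+n^4)\log(nU))$ time.*

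*Proof.* Record states as in Lemma 3.1, after Balance has finished. Each phase ends with $\|e\|_1\le2n\varepsilon$. In terms of the next parameters, halving $z$ changes each $e(v)$ by at most $n\delta$, and saturation changes it by at most $4n\varepsilon$. This gives (R4). Properties (R1) and (R5) follow from Figure 1, and (R2) follows from the invariants.

For (R3), suppose that $a$ nodes are separated from $v$ and lie above it, and $a'$ are separated and lie below it. The sets $L=\{w\mid p(w)>p(v)\}$ and $L'=\{w\mid p(w)\ge p(v)\}$ are critical, with $|L|\ge a$ and $|L'|\le n-a'$. The inequalities preceding (4) give
$$\delta(2a'-n+1)-\varepsilon<z(v)<\delta(n-1-2a)+\varepsilon.$$
Since $|T(v)|=n-a-a'$, this implies (R3).

Every phase starts with $\|e\|_1=O(n^2\delta)$, and each augmentation lowers $\|e\|_1$ by $2\varepsilon$. So a phase has $O(n^2)$ augmentations. Initially $\|y-\partial\varphi\|_1=O(n^2U)$ by [4, Section 5.1], so there are $O(\log(nU))$ phases. Lemma 5.3 now bounds the calls made by Balance. A path search takes $O(n^2)$ time by Dijkstra's algorithm, and a discharge takes $O(n)$ time apart from its calls.

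At termination, (I1) and $y\in\mathrm B(f_p)$ give, for every $X\in\mathcal D$,
$$l_p(\Delta^+X)-u_p(\Delta^-X)-f_p(X)\le m\varepsilon+\|z\|_1+\|e\|_1<2n^2\delta<1.$$
The left side is an integer or $-\infty$, so it is at most zero. Theorem 2.3 then yields an optimal flow in $O(n^3h)$ further time. ■

Together, Theorems 4.4 and 5.4 show that for large odd $n$ and $n^{20}\le U\le2^{n^2}$, the best relaxed scaling algorithm makes $n^3\log U$ oracle calls in the worst case, up to a power of $\log n$.
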